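# On Verifying Dobrushin's Condition under Huber's Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for Ising models are often analyzed under Dobrushin's condition, which requires the model width to be below one. We ask whether this assumption can be checked from the contaminated samples themselves. We consider zero-field models on $p$ vertices with degree at most $d$ and width at most an arbitrary known constant $W$. For every sample size $n$ and contamination level $\epsilon$, we determine the minimax error for estimating the width, up to factors depending only on $W$. With no restriction on the graph, it is
$$\min\Big\{1,\ \frac{p}{\sqrt{n\log p}}+\epsilon\sqrt{p\log\big(e+\tfrac{p}{n\epsilon^2}\big)}\Big\}.$$
Testing Dobrushin's condition with a fixed margin therefore takes $\Theta(p^2/\log p)$ clean samples in this class. The minimax error can exceed the sum of the clean error and the modulus of continuity by an unbounded factor. It can also be of smaller order than the error against an adaptive adversary. Our estimator does not run in polynomial time.

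## 1 Introduction

The width of an Ising model is the largest total interaction strength at a vertex. Prasad et al. [1] obtain their sharpest guarantees under Huber contamination when the width is below one, and their remaining bounds depend on it exponentially. The width is unknown in practice. How well can it be estimated when some samples are arbitrary?

**Related work.** Under Dobrushin's condition, the estimator of [1] has row-wise $\ell_2$ error $\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{d\log p/n}$, up to a further logarithm. Plugging it into the width multiplies this bound by $\sqrt d$, and assumes the condition that we want to check. Beyond that condition, the modulus bound in [1] gives $\min\{\sqrt{\epsilon d},\epsilon d\}$ for the width. The efficient estimator of Diakonikolas et al. [2] also assumes Dobrushin's condition. Earlier tests for Ising models concern independence, identity and graph properties [3, 4]. We know of no minimax rate for the width, even with clean data.

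The closest results concern the $\ell_1$ norm of a single Gaussian mean vector without contamination. Building on [5], Cai and Low [6] showed that polynomial approximation saves a logarithmic factor. Collier, Comminges and Tsybakov [7] treated sparse vectors, where the rate changes at sparsity $\sqrt p$. We use their framework of approximation and moment matching. We also borrow debiasing by balancing weights from [8], and conditioning to reach high temperature from [9]. Hiding a mean along a random direction is a device from robust testing [10, 11], and [11] separates oblivious from adaptive contamination for Gaussian mean testing.

**Contributions.** Section 2 gives the minimax rate and its consequences for testing. Section 3 constructs an estimator that attains it for every fixed width bound, including at low temperature. Section 4 shows that the rate can fail against an adaptive adversary.

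### 1.1 Background and problem setup

For a symmetric $p\times p$ matrix $\theta$ with zero diagonal, let
$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^p.$$
Write $\theta(i)\in\mathbb R^{p-1}$ for row $i$ without its diagonal entry. Then $\mathbb E[X_i\mid X_{-i}]=\tanh\langle\theta(i),X_{-i}\rangle$. The width is $\omega(\theta)=\max_i\|\theta(i)\|_1$, and Dobrushin's condition with margin $\alpha$ is $\omega(\theta)\le1-\alpha$.

Let $\mathcal G_{p,d}(W)$ contain the models of degree at most $d$ and width at most $W$, where $1\le d\le p-1$. We observe $n$ independent samples from
$$(1-\epsilon)\mathbb P_\theta+\epsilon Q,\qquad \theta\in\mathcal G_{p,d}(W),\quad 0\le\epsilon<1,\tag{1}$$
where $Q$ is arbitrary. Procedures may be randomized and may depend on $W$, $d$ and $\epsilon$. The minimax error $\mathfrak M$ is the infimum of those $r$ for which some estimator satisfies $\Pr(|\widehat\omega-\omega(\theta)|>r)\le1/10$ for all $\theta$ and $Q$.

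**Notation.** Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $W$. Put
$$D_s=s\log\frac{ep}s,\qquad u=\frac{d^2}{p\log p},\qquad \Psi=\begin{cases}\sqrt{\log(e/u)},&u\le1,\\ 1/\sqrt{\log(eu)},&u\ge1.\end{cases}$$
We always have $1/\log(ep)\le\Psi^2\lesssim\log(ep)$. If $d\le p^{2/5}$, then $\Psi^2\asymp\log(ep)$. We write $e_k$ for the $k$th elementary symmetric polynomial.

## 2 Information-theoretic bounds for the width

Define $\rho=\rho_0+\rho_1$, where
$$\rho_0=\frac{d\,\Psi}{\sqrt n},\qquad \rho_1=\epsilon\sqrt{d\log\Big(e+\frac{D_d}{n\epsilon^2}\Big)},\tag{2}$$
and $\rho_1=0$ when $\epsilon=0$.

**Theorem 1.** *For every $W>0$ and all $n,p,d,\epsilon$, we have $\mathfrak M\asymp\min\{1,\rho\}$.*

The upper bound is Theorem 2 below. The lower bound follows from the next statement with $\kappa=1/4$.

**Lemma 1.** *For each $\kappa\in(0,1/4]$ there is $c=c(\kappa,W)>0$ with the following property. If $0<r\le\min\{W,c\rho\}$, then under (1), every test of $\omega(\theta)\le\kappa r$ against $(1-\kappa)r\le\omega(\theta)\le r$ has worst-case error probabilities summing to at least $1/2$.*

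Thresholding the estimator, and applying Lemma 1 with $r=W$ and small $\kappa$, answers our opening question.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $W>1$. There are $c,C>0$, depending only on $\alpha$ and $W$, such that under (1) a test of $\omega(\theta)\le1-\alpha$ against $\omega(\theta)\ge1$ with both errors at most $1/10$ exists if $\rho\le c$, and does not exist if $\rho\ge C$.*

With clean data, the required sample size is of order $d^2\Psi^2$. For fixed $\delta>0$, this reads as follows.

| Degree | Sample size |
|---|---|
| $d\le p^{1/2-\delta}$ | $d^2\log p$ |
| $d\asymp\sqrt{p\log p}$ | $p\log p$ |
| $d\ge p^{1/2+\delta}$ | $d^2/\log p$ |

No sample size suffices when $\epsilon\ge C/\sqrt d$. On unrestricted graphs, if $n$ is a large constant times $p^2/\log p$, the tolerable contamination is only of order $(p\log\log p)^{-1/2}$.

Two distributions within total variation distance $\epsilon$ have a common $\epsilon$-contamination [12]. Letting $n\to\infty$ in Theorem 1 therefore bounds the modulus of continuity from above. The star in Section B.1 gives the matching lower bound.

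**Corollary 2.** *Over $\theta,\theta'\in\mathcal G_{p,d}(W)$,*
$$\sup\{|\omega(\theta)-\omega(\theta')|:\ d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\epsilon\}\asymp\min\{1,\epsilon\sqrt d\}.$$

The general lower bound of Chen, Gao and Ren [12] is the maximum of the clean error and this modulus. It is not tight here. Take $d=p-1$, $n\ge p^2$ and $\epsilon=\sqrt{p/(n\log p)}$. Both quantities have order $p/\sqrt{n\log p}$, whereas $\mathfrak M$ is larger by a factor of order $\sqrt{\log\log p}$.

Informally, outliers placed $R$ standard deviations along an unknown direction can cancel a signal of size $\epsilon R$. That direction cannot be located until $n\epsilon^2e^{\Theta(R^2)}$ reaches $D_d$.

## 3 A debiased estimator of the width

**Theorem 2.** *For every $\theta\in\mathcal G_{p,d}(W)$ and every $Q$, the estimator below satisfies $|\widehat\omega-\omega(\theta)|\lesssim\min\{1,\rho\}$ with probability at least $9/10$.*

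The logarithmic saving in $\rho_0$ comes from deconvolution, which greatly amplifies any error that depends on the sampling noise. A generic robust estimate of $\theta(i)$ is therefore not enough. We construct one whose bias is fixed before its noise is drawn.

**Preliminary reductions.** Split the data into two equal batches, and now write $n$ for the size of each. Call the problem *sparse* if $d\le p^{2/5}$ or $p\le p_0$, where $p_0=p_0(W)$ is large, and *dense* otherwise.

- In the sparse case, raise $\epsilon$ to at least $\sqrt{D_d/n}$ and set $s_0=d$.
- In the dense case, raise $\epsilon$ to at least $\sqrt{d/n}/\log(ep)$ and set $s_0=\min\{p-1,\lceil d^{5/4}\rceil\}$.

These operations change $\rho$ by at most a constant factor, and raising $\epsilon$ enlarges the model (1). If $\rho\ge1$, or if there was only one sample, output $0$. Otherwise,
$$\epsilon\le d^{-1/2},\qquad n\ge d^2\Psi^2,\qquad n\epsilon^2\ge\log p,\qquad n\epsilon\ge D_s\quad(s\le s_0).\tag{3}$$
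In the dense case, the last inequality follows from $n\epsilon\ge(d/\log(ep))^{3/2}$.

We estimate each $\|\theta(i)\|_1$ by some $\widehat\omega_i$ and return $\max_i\widehat\omega_i$. Fix $i$, put $w^*=\theta(i)$, and write a sample as a label $y=X_i$ with covariates $x=X_{-i}$. Let $\mathbb E_n$ denote averaging over the second batch.

For $d\le s\le s_0$, let $\mathcal V_s$ be the set of unit vectors in $\{0,\pm s^{-1/2}\}^{p-1}$, and put
$$R_s=\sqrt{\log\big(e+D_s/(n\epsilon^2)\big)}.$$
Note that $\log|\mathcal V_s|\le2D_s$. Conditions involving $v$ are imposed for all these $s$ and all $v\in\mathcal V_s$. The constants $C_1,C_2,C_3,A$ are large and chosen in that order. If a step is infeasible, output $0$.

**Step 1: pilot.** Let $\widetilde w$ minimize $\sum(y-\tanh\langle w,x\rangle)^2$ on the first batch, subject to $\|w\|_1\le W$. On the second batch, set
$$\widetilde h_t=\langle\widetilde w,x_t\rangle,\qquad r_t=\cosh^2(\widetilde h_t)\,(y_t-\tanh\widetilde h_t).$$

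**Step 2: weights.** Let $\mathcal B=\{\Delta:\|\Delta\|_1\le2W,\ \mathbb E_n\langle\Delta,x\rangle^2\le C_1\epsilon\}$. Using only the observed covariates, choose vectors $S_t\in[-C_2,C_2]^{p-1}$ and numbers $|\phi_{v,t}|\le C_2R_s$ such that
$$\mathbb E_n\langle a,S\rangle^2\le C_2\big(1+\|a\|_0\tfrac{\log p}n\big)\|a\|_2^2\quad\text{for all }a,\tag{4}$$
$$\mathbb E_n(\phi_v-\langle v,S\rangle)^2\le C_2\,n\epsilon^2/D_s,\tag{5}$$
$$|\mathbb E_n[\phi_v\langle\Delta,x\rangle]-\langle v,\Delta\rangle|\le C_2\,\epsilon R_s\quad\text{for all }\Delta\in\mathcal B.\tag{6}$$
In the sparse case, stop and return
$$\widehat\omega_i=\sqrt d\,\max_{v\in\mathcal V_d}\big(\langle v,\widetilde w\rangle+\mathbb E_n[\phi_vr]\big).$$

**Step 3: bias correction.** Draw independent uniform signs $\chi_t$, and write $\mathbb E_n^\pm f=\mathbb E_n[(1\pm\chi)f]$. Without using the labels that have $\chi_t=+1$, choose $\widehat b$ such that
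$$\big|\langle v,\widehat b\rangle-\mathbb E_n^-[(\langle v,S\rangle-\phi_v)r]\big|\le C_3\,\epsilon R_s.\tag{7}$$
Set $Z^\pm=\widetilde w+\mathbb E_n^\pm[Sr]-\widehat b$.

**Step 4: screening.** Put $\tau=A\rho/d$. If $u\ge1$, let $J$ contain all coordinates. Otherwise let $J=\{j:|Z_j^-|>3\tau\}$.

**Step 5: deconvolution.** Let $\Lambda(\lambda)=2/(\pi\lambda^2)+q(\lambda)$, where $q$ is the unique linear combination of $\lambda^2,\lambda^4,\dots,\lambda^{18}$ for which $\int_0^1\lambda^{2k}\Lambda(\lambda)\,d\lambda=0$ for $k=1,\dots,9$. Define
$$G(x,z)=\int_0^1\big(1-e^{\lambda^2z/2}\cos\lambda x\big)\Lambda(\lambda)\,d\lambda,\qquad \widehat\sigma_j^2=\frac1n\mathbb E_n\big[(1+\chi)^2S_j^2\cosh^2\widetilde h\big].$$
Return
$$\widehat\omega_i=\tau\sum_{j\in J}G\big(Z_j^+/\tau,\ \widehat\sigma_j^2/\tau^2\big).$$

## 4 Beyond Huber's model

Step 3 relies on the outliers being independent of the clean labels. Let $\mathfrak M^{\rm ad}$ be the minimax error when an adversary may instead inspect $n$ clean samples and replace at most $\epsilon n$ of them.

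**Theorem 3.** *If $d\ge d_0(W)$ and $n^{-1/2}\le\epsilon<1$, then*
$$\mathfrak M^{\rm ad}\gtrsim\min\Big\{1,\ \frac{d}{\sqrt{n\log(e+d/(n\epsilon^2))}}\Big\}.$$

For example, take $d\ge p^{2/3}$, $n\ge d^2$ and $\epsilon=\sqrt{d/n}/\log p$. Huber contamination at this level leaves the clean rate $d/\sqrt{n\log p}$ unchanged. Adaptive contamination forces an error of order at least $d/\sqrt{n\log\log p}$.

## 5 Discussion

Theorem 1 settles the dependence on $n,p,d,\epsilon$ for each fixed width bound. We have not optimized the dependence on $W$, and we do not claim that Theorem 3 is sharp. Steps 2 and 3 can involve exponentially many directions. We do not know whether the rate (2) can be attained in polynomial time.

## A Useful properties of Ising models

We use one known fact about high temperature.

**Proposition 2** ([13]; see also [2, Section 2]). *An Ising model with width $\omega<1$ and arbitrary external fields satisfies $\sum_{k\ne j}|\mathrm{Cov}(X_j,X_k)|\le\omega/(1-\omega)$ for every $j$.*

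If $\omega\le1/2$, every exponential tilt thus has covariance at most $2I$. Integrating twice gives $\mathbb E e^{\langle a,X-\mathbb EX\rangle}\le e^{\|a\|_2^2}$. At low temperature the spins need not be sub-Gaussian, and the next lemma supplies a substitute.

**Lemma 3.** *Let $X\sim\mathbb P_\theta$ with $\omega(\theta)\le W$, and let $x=X_{-i}$. There is a centered vector $S(x)$ with $\|S\|_\infty\le C$ and $\mathbb Ee^{c\langle v,S\rangle^2}\le2$ for all unit $v$. Moreover, for every unit $v$ and $R\ge1$, there is a function $\phi(x)$ with*
$$|\phi|\le CR,\qquad \mathbb E[\phi\,x]=v,\qquad \mathbb Ee^{c(\phi-\langle v,S\rangle)^2}\le1+Ce^{-R^2}.$$

*Proof.* Let $\gamma=\operatorname{sech}^2W$ and $m=\lceil4W/\gamma\rceil$. Partition $[p]\setminus\{i\}$ into $m$ classes so as to minimize the total absolute weight inside classes. No vertex gains by moving, so each has weight at most $W/m$ inside its class.

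Fix a class $I$ and condition on all spins outside it, including $X_i$. Let $\mu_I$ and $\Sigma_I$ be the conditional mean and covariance of $X_I$. The diagonal entries of $\Sigma_I$ are at least $\gamma$. By Proposition 2, its absolute off-diagonal row sums are at most $\gamma/2$. Hence $\Sigma_I^{-1}$ has norm at most $2/\gamma$ on both $\ell_\infty$ and $\ell_2$.

Set $S_I=\Sigma_I^{-1}(X_I-\mu_I)$ and $U=\langle v_I,S_I\rangle$. Conditionally, $S_I$ has bounded entries, $U$ is sub-Gaussian, $\mathbb EU=0$ and $\mathbb E[UX_I]=v_I$. Let $U'=U\,\mathbb I\{|U|>C_0R\}$. For large $C_0$ and small $c$,
$$\mathbb Ee^{2cU'^2}\le1+Ce^{-R^2},\qquad \|U'\|_2^2\le Ce^{-R^2}.$$

Every affine function $\ell$ of $X_I$ satisfies $\|\ell\|_4\le C\|\ell\|_2$, by sub-Gaussianity and the lower bound on $\Sigma_I$. Hölder's inequality then gives $\|\ell\|_2\le C\|\ell\|_1$, so $|\mathbb E[U'\ell]|\le C\|U'\|_2\|\ell\|_1$. By the Hahn–Banach theorem, there is a function $\psi$ with $\|\psi\|_\infty\le C\|U'\|_2$ and $\mathbb E[\psi\ell]=\mathbb E[U'\ell]$ for all affine $\ell$.

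Put $\phi_I=U-U'+\psi$. Then $|\phi_I|\le CR$ and $\mathbb Ee^{c(\phi_I-U)^2}\le1+Ce^{-R^2}$. Since $\phi_I$ is conditionally centered, we have unconditionally $\mathbb E[\phi_IX_j]=v_j\mathbb I\{j\in I\}$.

Concatenate the $S_I$ and sum the $\phi_I$. By convexity, the exponential bounds persist with $c/m^2$ in place of $c$. Finally, take conditional expectations given $x$. This preserves $\mathbb E[\phi x]$ and, by Jensen's inequality, all the bounds. $\square$

## B Proofs of results in Section 2

We prove Lemma 1, allowing constants to depend on $\kappa$ as well. It suffices to treat $r\le c\rho_0$ and $r\le c\rho_1$ separately. Section B.2 handles $r\le c\rho_0$ when $d>p^{1/4}$ and $p$ exceeds a constant $p_1$. Section B.1 handles the remaining cases.

### B.1 A random star

Choose a center, and $d$ disjoint blocks of $B=\lfloor(p-1)/d\rfloor$ other vertices each. Note that $d\log(eB)\asymp D_d$. Let $v\in\{0,\pm1\}^{p-1}$ have one nonzero entry in each block, with uniform position and sign, and no other nonzero entries. Give the center the edge weights $rv/d$. This model has width $r$.

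Multiply all other spins by the center spin. They become independent of the center, with the product law $\Pi_{av}$ of mean $av$, where $a=\tanh(r/d)$. The null hypothesis is the empty graph without contamination, and $\chi^2$ denotes divergence from it.

For an independent copy $v'$, let $\zeta_j$ be the inner product of $v$ and $v'$ on block $j$. The $\zeta_j$ are independent, symmetric, and nonzero with probability $1/B$. Put $V=\sum\zeta_j$ and $T=\sum\zeta_j^2$.

**The case $r\le c\rho_0$, with $d\le p^{1/4}$ or $p\le p_1$.** Without contamination,
$$1+\chi^2=\mathbb E\prod_j(1+a^2\zeta_j)^n\le\exp\Big(\frac dB\big(\cosh(na^2)-1\big)\Big).$$
Here $d\lesssim\sqrt B$ and $na^2\lesssim c^2\log(eB)$. For small $c$ we get $\chi^2\le1$, so the total variation distance is at most $1/2$.

**The case $r\le c\rho_1$.** Put $x=D_d/(n\epsilon^2)$. If $x<1$, then $r\le2c\epsilon\sqrt d$ and
$$d_{\rm TV}(\Pi_{av},\Pi_0)\le\tfrac12\sqrt{(1+a^2)^d-1}\le\epsilon.$$
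The two models then have a common contamination. This calculation also gives the lower bound in Corollary 2.

If $x\ge1$ and $r>\epsilon d$, then $\log(e+x)\ge d$, and so $\log(e+x)/x\lesssim1/d$. This gives $\rho_1\lesssim\sqrt{d\log(ep)/n}\lesssim\rho_0$, and the clean lower bound applies.

It remains to treat $x\ge1$ and $r\le\epsilon d$. Contaminate the star by $Q=\Pi_{-bv}$, where $b=(1-\epsilon)a/\epsilon\le1$. Let $m_k=(1-\epsilon)a^k+\epsilon(-b)^k$ and $t=(a/\epsilon)^2\le1$. Then $m_1=0$, and $m_k^2\le4\epsilon^2t^k$ for $k\ge2$. Parseval's identity gives
$$1+\chi^2=\mathbb E\Big(1+\sum_{k\ge2}m_k^2e_k(\zeta)\Big)^n.$$
The polynomial $\prod_j(1+z\zeta_j)=(1\pm z)^{|V|}(1-z^2)^{(T-|V|)/2}$ has coefficients dominated by those of $e^{|V|z+Tz^2/2}$. With $R^2=td$, it follows that
$$\sum_{k\ge2}t^k|e_k(\zeta)|\le e^{|V|t+Tt^2/2}-1-|V|t\le\frac{V^2+T}{d^2}R^4e^{3R^2/2}.$$
Since $R^2\le c^2\log(e+x)$, we have $R^4e^{3R^2/2}\lesssim c^4x$. Therefore
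$$1+\chi^2\le\mathbb E\exp\big(c'\log(eB)(V^2+T)/d\big),\qquad c'\lesssim c^4.\tag{8}$$

*Bounding the term in $V$.* Considering $|\lambda|$ above and below $\frac12\log(eB)$ shows that
$$\mathbb Ee^{\lambda\zeta_j}=1+(\cosh\lambda-1)/B\le e^{2\lambda^2/\log(eB)}.$$
Thus $V$ has variance proxy $4d/\log(eB)$, and $\mathbb Ee^{2c'\log(eB)V^2/d}\le(1-16c')^{-1/2}$.

*Bounding the term in $T$.* Using $d(e^{y/d}-1)\le e^y-1$, we get
$$\mathbb Ee^{2c'\log(eB)T/d}\le\exp\big(((eB)^{2c'}-1)/B\big)\le e^{2ec'}.$$
Applying Cauchy–Schwarz to (8) gives $\chi^2\le1$ for small $c$. $\square$

### B.2 A random forest

Suppose that $d>p^{1/4}$, that $p$ is large, and that $r\le c\rho_0$. We use no contamination. More samples can only help, so we may take $n$ odd with $c_1/2\le r/\rho_0\le c_1$, where $c_1=c_1(\kappa)$ is small. Then $n\ge p^{1/4}$.

Take $\ell=\lfloor p/2\rfloor$ leaves and $m$ centers, where $m=\lfloor p^{1/4}\rfloor$ if $d\le p^{2/3}$ and $m=1$ otherwise. Each leaf independently selects at most one center, choosing each with probability $q=d/(4\ell)$. Note that $mq\le1/2$. The selected edge gets weight $\operatorname{artanh}x$, with $x$ drawn from a law attached to its center. Under the null, all centers use $\mu_0$. Under the alternative, one uniformly chosen center uses $\mu_1$.

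Take $\mu_0,\mu_1$ from Lemma 4 below, with $\beta=\kappa/18$ and $L=\max\{2,\lceil\log(eu)\rceil\}$. Choose $M$ so that $\frac d4\mathbb E_{\mu_1}|x|=(1-\kappa/2)r$. Then $M\le8Lr/(\beta d)=o(1)$. By Bernstein's inequality, all degrees are at most $d$ and the width lies in the required range, except with probability $O(m)e^{-\Omega(d/L)}=o(1)$.

Let $\delta_k$ be the difference of the $k$th moments of $\mu_1$ and $\mu_0$, and put
$$\eta=\sum_k\binom nk\delta_k^2\le\sum_{k>2L}\frac{(nM^2)^k}{k!}.\tag{9}$$
If $u\ge1$, then $nM^2\lesssim c_1^2L$, so $\eta\le e^{-2L}/10\le1/(10u^2)$. If $u<1$, then $nM^2\lesssim c_1^2\log(e/u)$, so $\eta\le e^{nM^2}-1\le1/(10u)$.

The observed center columns $z_1,\dots,z_m\in\{\pm1\}^n$ are independent and uniform under both hypotheses. Condition on them. Under the null, the leaf columns are independent with a common density $f\ge1/2$ relative to the uniform law. If center $a$ uses $\mu_1$, this density becomes $f+qg_a$, where
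$$g_a(y)=\int\prod_t(1+xz_{a,t}y_t)\,(\mu_1-\mu_0)(dx).$$
With $\Gamma_{ab}=\mathbb E_{\rm unif}[g_ag_b/f]$, the conditional divergence satisfies
$$1+\chi^2=m^{-2}\sum_{a,b}(1+q^2\Gamma_{ab})^\ell.$$

We have $0\preceq\Gamma\preceq2\Gamma'$, where $\Gamma'_{ab}=\sum_k\delta_k^2e_k(z_az_b)$ and the product $z_az_b$ is coordinatewise. The diagonal entries of $\Gamma'$ equal $\eta$. Hence $|\Gamma_{ab}|\le2\eta$ and $\|\Gamma\|_F\le2\|\Gamma'\|_F$. Since $\delta_0=\delta_n=0$, for $a\ne b$ we also have
$$\mathbb E(\Gamma'_{ab})^2=\sum_k\delta_k^4\binom nk\le\eta^2/n.$$
Put $\lambda=2\ell q^2\eta\le u\eta\log p$. Using $e^y-1\le ye^y$ and Cauchy–Schwarz,
$$\mathbb E\chi^2\le\ell q^2e^\lambda\,\mathbb E\|\Gamma\|_F/m\le\lambda e^\lambda\sqrt{1/m+1/n}.$$
If $d\le p^{2/3}$, then $\lambda\le(\log p)/10$, and this bound is $o(1)$. If $d>p^{2/3}$, then $\lambda\le(\log p)/u=o(1)$. In both cases the testing errors sum to $1-o(1)$. This completes the proof of Lemma 1. $\square$

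#### B.2.1 Auxiliary lemma

The width constraint requires moment-matched priors whose first absolute moments differ by a large ratio.

**Lemma 4.** *For an integer $L\ge2$, $\beta\in(0,1/9]$ and $M>0$, there are symmetric laws $\mu_0,\mu_1$ on $[-M,M]$ with equal moments through order $2L$ such that*
$$\mathbb E_{\mu_1}|x|\ge\frac{\beta M}{2L},\qquad \mathbb E_{\mu_0}|x|\le9\beta\,\mathbb E_{\mu_1}|x|.$$

*Proof.* By scaling, take $M=1$, and put $a=1/L$. Chebyshev's extremal inequality shows that every polynomial $P$ of degree at most $L$ satisfies
$$|P(\beta^2a^2)|\le\Big(\frac{1+a}{1-a}\Big)^L\sup_{[a^2,1]}|P|\le9\sup_{[a^2,1]}|P|.$$
By duality, there is a signed measure $\nu$ on $[a,1]$, of total variation norm at most $9$, with $\int x^{2k}d\nu=(\beta a)^{2k}$ for $0\le k\le L$. Let $d\nu'=\beta^2a^2x^{-2}d\nu$. Then $\|\nu'\|\le9\beta^2$ and $\int x\,d|\nu'|\le9\beta^2a$.

Complete $\frac12\nu'_+$ and $\frac12(\delta_{\beta a}+\nu'_-)$ to probability measures by adding mass at zero. Their symmetrizations are the required $\mu_0$ and $\mu_1$. $\square$

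## C Proofs of results in Section 3

### C.1 Proof of Theorem 2

Generate the second batch by drawing $n$ clean samples and replacing those in an independent random set $O$ by draws from $Q$. Let $\mathcal F$ record the first batch, $O$, the outliers and all clean covariates. Let $\mathcal F'$ additionally record the signs $\chi_t$ and the labels with $\chi_t=-1$.

Write $r_t=\bar r_t+\xi_t$, where $\bar r_t=\mathbb E[r_t\mid\mathcal F]$. Given $\mathcal F$, the $\xi_t$ are independent, centered and bounded, and they vanish on $O$. Put $\Delta^*=w^*-\widetilde w$ and $N^\pm=\mathbb E_n^\pm[S\xi]$.

For each vertex we use fewer than twenty events, each with failure probability at most $p^{-10}$. We say that they hold with high probability. A union bound over vertices then gives the confidence in the theorem. We state three lemmas, deduce the theorem, and prove the lemmas afterwards.

**Lemma 5.** *With high probability, Step 2 is feasible, $|O|\lesssim\epsilon n$, $\Delta^*\in\mathcal B$, $\mathbb E_n\bar r^2\lesssim\epsilon$, and*
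$$|\mathbb E_n[\phi_v\bar r]-\langle v,\Delta^*\rangle|\lesssim\epsilon R_s.\tag{10}$$

**Lemma 6.** *In the dense case, with high probability, Step 3 is feasible and $Z^\pm=w^*+a^\pm+N^\pm$, where $a^\pm$ are $\mathcal F'$-measurable. The decreasingly ordered absolute entries $a_{(s)}$ of either vector satisfy*
$$\sum_{s\le d}a_{(s)}\lesssim\rho,\qquad a_{(d)}\le\tau,\qquad\sum_{s>d}(a_{(s)}/\tau)^{20}\lesssim d.$$

**Lemma 7.** *In the dense case, put $H=\max\{1,u\}$. With high probability, $|J|\log p\lesssim d^2/H$ and $\sum_{j\notin J}|w_j^*|\lesssim\rho$.*

**The sparse case.** Here $R_d\le2$. Hoeffding's inequality gives $|\mathbb E_n[\phi_v\xi]|\lesssim\sqrt{D_d/n}\le\epsilon$ uniformly over $\mathcal V_d$. Since $\|w^*\|_1=\sqrt d\max_{v\in\mathcal V_d}\langle v,w^*\rangle$, (10) bounds the error by $C\epsilon\sqrt d\lesssim\rho$.

**The dense case.** Condition on $\mathcal F'$. This fixes $J$, $a^+$ and $\widehat\sigma_j$, while $N^+$ remains a sum of independent centered vectors. Let $\sigma_j^2$ be the conditional variance of $N_j^+$, let $g$ be standard Gaussian, and define
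$$f_j(y)=\tau\,G\big((w_j^*+a_j^++y)/\tau,\ \widehat\sigma_j^2/\tau^2\big).$$
By Lemma 7, it suffices to bound
$$\underbrace{\Big|\sum_{J}\big(f_j(N_j^+)-\mathbb Ef_j(N_j^+)\big)\Big|}_{T_1}+\underbrace{\sum_J\big|\mathbb Ef_j(N_j^+)-\mathbb Ef_j(\sigma_jg)\big|}_{T_2}+\underbrace{\sum_J\big|\mathbb Ef_j(\sigma_jg)-|w_j^*|\big|}_{T_3}.$$

Put $K=1/(n\tau^2)$, so that $K\le A^{-2}\log(eH)$. Since $\widehat\sigma_j^2\lesssim1/n$, Lemma 9(a) gives $|f_j^{(k)}|\le Mn^{(k-1)/2}$ for $k=1,2,3$, where $M=Ce^{CK}$. For large $A$ we have $M\lesssim H^{1/4}$. Lemma 7 also gives
$$\iota:=\frac{|J|\log p}n\lesssim\rho^2\,\frac{\log(eH)}H\le1,\qquad\text{and hence}\qquad M\sqrt\iota\lesssim\rho.$$

**Bounding $T_1$:** Lemma 8 gives $T_1\lesssim M(\sqrt\iota+\iota)\lesssim\rho$ with high probability.

**Bounding $T_2$:** Replace the summands of $N_j^+$ one at a time by centered Gaussians of the same variance. Each summand is $O(1/n)$, so a third-order Taylor expansion bounds the total change by $Cn\cdot Mn\cdot n^{-3}$. Thus $T_2\lesssim M|J|/n\lesssim\rho$.

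**Bounding $T_3$:** For $t\notin O$, we have $\mathrm{Var}(\xi_t\mid\mathcal F)=\cosh^4(\widetilde h_t)\operatorname{sech}^2\langle w^*,x_t\rangle$. This is within $C|\langle\Delta^*,x_t\rangle|$ of $\cosh^2\widetilde h_t$. By Lemma 5 and (3), the numbers $z_j=(\widehat\sigma_j^2-\sigma_j^2)/\tau^2$ satisfy
$$|z_j|\lesssim K\sqrt\epsilon\lesssim d^{-1/4}\log p.$$
In particular $|z_j|\le1$ for $p>p_0$. Lemma 9(b) gives $\mathbb Ef_j(\sigma_jg)=\tau G((w_j^*+a_j^+)/\tau,z_j)$.

Consider first the at most $2d$ coordinates that belong to the support of $w^*$ or to the $d$ largest entries of $|a^+|$. By Lemma 9(c), each contributes at most $C\tau+|a_j^+|$, for a total of $O(\rho)$. By Lemmas 6 and 9(c), the other coordinates contribute at most
$$C\tau\sum_j\big((a_j^+/\tau)^{20}+z_j^{10}\big)\lesssim\tau\big(d+p\,d^{-5/2}\log^{10}p\big)\lesssim\tau d\lesssim\rho,$$
because $p\le d^{5/2}$. This proves the theorem. $\square$

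### C.2 Proofs of Lemmas 5–7

*Proof of Lemma 5.* The loss in Step 1 is bounded, and it is Lipschitz in $\langle w,x\rangle$. Symmetrization, contraction and bounded differences bound its uniform sampling error by $C\sqrt{\log p/n}\le C\epsilon$. Contamination changes its expectation by at most $4\epsilon$. Since $\tanh'\ge\operatorname{sech}^2W$ on $[-W,W]$, we obtain $\mathbb E_\theta\langle\Delta^*,x\rangle^2\lesssim\epsilon$.

By (3), with high probability $|O|\lesssim\epsilon n$, and every entry of $\mathbb E_nxx^\top-\mathbb E_\theta xx^\top$ is $O(\epsilon)$. Hence
$$\Delta^*\in\mathcal B\subseteq\mathcal B^+:=\{\Delta:\|\Delta\|_1\le2W,\ \mathbb E_\theta\langle\Delta,x\rangle^2\le C\epsilon\}.$$

To show feasibility, evaluate the functions of Lemma 3, with $R=R_s$, at the clean covariates, including those that were replaced.

- *Constraint (4).* On a fixed set of $k$ coordinates, the empirical second moment matrix of a sub-Gaussian vector has norm at most $C(1+(k+z)/n)$ with probability $1-2e^{-z}$ [15, Chapter 4]. Take a union bound over supports.
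- *Constraint (5).* The exponential bound in Lemma 3, Markov's inequality and a union bound give $\mathbb E_n(\phi_v-\langle v,S\rangle)^2\lesssim e^{-R_s^2}+D_s/n$. By the definition of $R_s$ and (3), both terms are at most $n\epsilon^2/D_s$.
- *Constraint (6).* We use Bousquet's inequality [14, Chapter 12]. For centered functions bounded by $B$ and with variance at most $\sigma^2$, the supremum $Y$ of their empirical means satisfies $Y\le2\mathbb EY+C(\sigma\sqrt{z/n}+Bz/n)$ with probability $1-e^{-z}$. For the functions $\phi_v\langle\Delta,x\rangle-\langle v,\Delta\rangle$ with $\Delta\in\mathcal B^+$, we have $B\lesssim R_s$ and $\sigma^2\lesssim R_s^2\epsilon$. Hölder's inequality gives $\mathbb EY\lesssim R_s\sqrt{\log p/n}$. Taking $z=CD_s$ and using (3) gives $Y\lesssim\epsilon R_s$ for all $v$. Substituting the observed covariates costs at most $CR_s|O|/n$.

Now consider any feasible weights. By Taylor's theorem, $\bar r_t=\langle\Delta^*,x_t\rangle+o_t$, where $|o_t|\lesssim\langle\Delta^*,x_t\rangle^2$ outside $O$ and $|o_t|\lesssim1$ everywhere. Thus $\mathbb E_n|o|\lesssim\epsilon$ and $\mathbb E_n\bar r^2\lesssim\epsilon$. Combining this with (6) and $|\phi_v|\lesssim R_s$ proves (10). $\square$

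*Proof of Lemma 6.* Condition on $\mathcal F$ and put $b=\mathbb E_n[S\bar r]-\Delta^*$. The variables $(1-\chi_t)r_t-\bar r_t$ are independent, centered and bounded. Hoeffding's inequality, (5) and (10) give, uniformly in $v$,
$$\mathbb E_n^-[(\langle v,S\rangle-\phi_v)r]=\mathbb E_n[(\langle v,S\rangle-\phi_v)\bar r]+O(\epsilon)=\langle v,b\rangle+O(\epsilon R_s).$$
So $b$ satisfies (7), and $|\langle v,b-\widehat b\rangle|\lesssim\epsilon R_s$.

Split $\langle v,S\rangle$ into $\phi_v$ and the remainder. Hoeffding's inequality and (3) also give
$$|\mathbb E_n[\chi\langle v,S\rangle\bar r]|\lesssim\sqrt{D_s/n}\,\Big(R_s\sqrt\epsilon+\sqrt{n\epsilon^2/D_s}\Big)\lesssim\epsilon R_s.$$
The decomposition therefore holds with $a^\pm=b-\widehat b\pm\mathbb E_n[\chi S\bar r]$, and $|\langle v,a^\pm\rangle|\lesssim\epsilon R_s$.

Taking $s=d$ proves the first bound. Since $R_s\le R_d\sqrt{\log(es/d)}$, we also have
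$$a_{(s)}\lesssim\epsilon R_s/\sqrt s\lesssim(\rho/d)(d/s)^{1/3}\qquad(d\le s\le s_0).$$
For large $A$, this proves the second bound and controls the terms $s\le s_0$ in the third. Any remaining terms sum to at most $Cp\,d^{-5/3}\lesssim d$, because $a_{(s)}\le a_{(s_0)}$. $\square$

*Proof of Lemma 7.* The claim is immediate if $u\ge1$. Suppose that $u<1$, so $n\ge d^2$ and $\tau\sqrt n\ge A\Psi\ge1$. Condition on $\mathcal F$ and the signs.

By Lemma 6, all but $2d$ elements of $J$ satisfy $|N_j^-|>2\tau$. Choose a smooth $f$ with $\mathbb I\{|y|>2\tau\}\le f(y)\le\mathbb I\{|y|>\tau\}$, $|f'|\lesssim\sqrt n$ and $|f''|\lesssim n$. For large $A$, Hoeffding's inequality gives
$$\sum_j\mathbb Ef(N_j^-)\le2pe^{-cn\tau^2}\le2pu=2d^2/\log p.$$
By Lemma 8, the sum deviates from its mean by at most $C(\sqrt{p\log p}+p\log p/\sqrt n)$. This is $O(d^2/\log p)$ because $d>p^{2/5}$. The bound on $|J|$ follows.

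Let $I$ be the support of $w^*$. Hoeffding's inequality, (4) and a union bound over sign patterns on $I$ give $\|N_I^-\|_1\lesssim d/\sqrt n\le\rho$. Hence
$$\sum_{j\notin J}|w_j^*|\le3\tau d+\|a_I^-\|_1+\|N_I^-\|_1\lesssim\rho.\qquad\square$$

#### C.2.1 Auxiliary results

**Lemma 8.** *Let $S_t$ be fixed vectors as in Step 2, and let $\zeta_t$ be independent with $|\zeta_t|\le C$. Put $N=\mathbb E_n[S\zeta]$. Fix a set $J$, and let $F(N)=\sum_{j\in J}f_j(N_j)$, where $|f_j'|\le M$ and $|f_j''|\le M\sqrt n$. Then, with high probability, $|F-\mathbb EF|\lesssim M(\sqrt\iota+\iota)$, where $\iota=|J|\log p/n$.*

*Proof.* Let $\delta_t$ be the largest absolute change in $F$ obtained by altering $\zeta_t$ at the current point. Taylor's theorem gives
$$\delta_t\lesssim|\langle S_t,\nabla F(N)\rangle|/n+M|J|n^{-3/2}.$$
By (4), at every point, $\sum_t\delta_t^2\le V:=CM^2(|J|/n)(1+\iota)$. For a function of independent variables, such a pointwise bound implies $\Pr(|F-\mathbb EF|>z)\le2e^{-z^2/(2V)}$ [14, Theorem 6.7]. Take $z=C\sqrt{V\log p}$. $\square$

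**Lemma 9.** *The function $G$ has the following properties.*

*(a) $|\partial_x^kG(x,z)|\le Ce^{|z|}$ for $k=1,2,3$.*

*(b) $\mathbb EG(x+\sigma g,z)=G(x,z-\sigma^2)$ for a standard Gaussian $g$.*

*(c) If $|z|\le1$, then $|G(x,z)-|x||\le C$. If also $|x|\le1$, then $|G(x,z)|\le C(x^{20}+z^{10})$.*

*Proof.* We have $|\Lambda(\lambda)|\le C/\lambda^2$, which gives (a) for $k=2,3$. For $k=1$, subtract the uniformly bounded sine integral $\frac2\pi\int_0^1\lambda^{-1}\sin(\lambda x)\,d\lambda$. The remaining integrand is at most $Ce^{|z|}$ in absolute value. Part (b) follows from the Gaussian characteristic function.

The first bound in (c) follows from $|x|=\frac2\pi\int_0^\infty\lambda^{-2}(1-\cos\lambda x)\,d\lambda$ and $|e^{\lambda^2z/2}-1|\le\lambda^2$. For the second, the coefficient of $\lambda^{2k}$ in $e^{\lambda^2z/2}\cos\lambda x$ has absolute value at most $(x^2+|z|)^k/k!$. The terms with $1\le k\le9$ integrate to zero against $\Lambda$. $\square$

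## D Proof of Theorem 3

Put $L=\lceil\log(e+d/(n\epsilon^2))\rceil$, so that $2\le L\lesssim\log(ed)$. Let $r=\min\{W,cd/\sqrt{nL}\}$ for a small $c$. Take one star with $d$ fixed leaves. Under hypothesis $k\in\{0,1\}$, its edge weights are $\operatorname{artanh}x_j$, with the $x_j$ drawn independently from $\mu_k$.

Use Lemma 4 with $\beta=1/72$, scaled so that $d\,\mathbb E_{\mu_1}|x|=7r/8$. As in Section B.2, with probability $1-o(1)$ as $d\to\infty$, the width is at most $r/4$ under hypothesis $0$ and lies in $[3r/4,r]$ under hypothesis $1$.

After multiplication by the center spin, the leaf columns are independent with a common law $F_k$ on $\{\pm1\}^n$. Since $nM^2\lesssim c^2L$, Parseval's identity and (9) give
$$\gamma:=d_{\rm TV}(F_0,F_1)\le\sqrt\eta\le(Cc)^{2L}.$$
If $\gamma=0$, we are done. Otherwise write $F_k=(1-\gamma)F+\gamma G_k$, with a common component $F$. Since $G_k\le F_k/\gamma$,
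$$\mathrm{KL}(G_k\|\mathrm{unif})\le\log\big(1+\chi^2(G_k\|\mathrm{unif})\big)\le nM^2+2\log(1/\gamma)=:K.$$
For small $c$, we have $\gamma K\le L\gamma+4\sqrt\gamma\le10^{-3}e^{-L}$.

Couple the two data matrices to agree outside a random set $I$ of columns, with $\mathbb E|I|=\gamma d$. On $I$, their columns have laws $G_0$ and $G_1$. Marton's inequality [14, Chapter 8] says that any law can be coupled to a product law on $n$ coordinates with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}/2}$. Apply it with rows as coordinates, coupling both submatrices to a common uniform matrix. The expected number of rows on which the data sets differ is at most
$$\sqrt{2nd\gamma K}\le\sqrt{2\cdot10^{-3}\,nd\,e^{-L}}\le\epsilon n/20.$$

Under hypothesis $1$, the adversary draws the coupled data set and substitutes it whenever at most $\epsilon n$ rows change. By Markov's inequality, this happens with probability at least $19/20$. The observed law is then within total variation distance $1/20$ of the clean law under hypothesis $0$. Every test thus has errors summing to at least $19/20-o(1)$, and $\mathfrak M^{\rm ad}\ge r/4$ for large $d$. $\square$
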